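\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Self-Fulfilling Correlations]{Self-Fulfilling Correlations In A Mean Field Game of Portfolio Trading With Learning From Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Mean Field Game of portfolio trading of Lehalle and Mouzouni, traders know the imbalance of the crowd, and the parameters of the market determine the perceived correlations. This paper lets each trader see only her own order and the prices. Orders are Gaussian, costs are quadratic and preferences are identical. We prove that a linear equilibrium exists whenever the Riccati equation of the full information game is solvable, and that it is unique for a single asset. For portfolios, the parameters no longer determine the correlations. For any positive permanent impact and any horizon, we build one market, made of $2m$ independent and identical sectors, in which \emph{every} $m\times m$ correlation matrix is, up to a prescribed error, an equilibrium correlation matrix of $m$ fixed portfolios held in distinct sectors. Correlation between independent assets also occurs on open sets of parameters: with four assets for any impact, and with two assets for a large impact. The examples have zero or small risk aversion, and those with more than two assets have a nearly singular fundamental covariance.
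\end{abstract}

\maketitle

\section{Introduction}

The theory of optimal liquidation began with one trader facing an exogenous market \cite{BL,AC}. Mean Field Games (MFG) \cite{LL} made it possible to replace this market by a crowd of other optimizers, whose average trading speed moves the price \cite{CL,FGHP,NV}. Lehalle and Mouzouni \cite{LM} extended this model to portfolios and used it to address an empirical question: how much of the correlation seen in intraday data is produced by trading? In their answer, the imbalance of large orders is drawn anew each day, the crowd plays the unique equilibrium, and the covariance of returns is the fundamental covariance plus an explicit excess term. A related decomposition holds for distressed selling \cite{CW}. One consequence is that groups of assets with independent fundamentals and independent orders have independent prices.

This answer supposes that every trader knows the imbalance of the day, an assumption which the authors of \cite{LM} themselves describe as strong. A dealing desk knows its own order and watches the prices. What prices tell it depends on how the other desks use their private information, and this depends in turn on what they expect to learn. In this paper we study the game of \cite{LM} under this information structure. We keep the setting of their covariance analysis and calibration: quadratic costs, identical preferences and Gaussian imbalances.

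We first solve the game. Its linear equilibria correspond exactly to the solutions of a forward-backward system of matrix ODEs. This system has a solution whenever the Riccati equation of the full information game has one on the whole trading period (Theorem \ref{th-exist}). No smallness condition is needed, because a large informed flow destroys the private information on which it is based. For a single asset the linear equilibrium is always unique (Theorem \ref{th-unique}).

Our main result is that, for portfolios, fundamentals and order statistics may leave the correlations entirely undetermined. Fix $m$, a tolerance $\e$, a horizon and a permanent impact. We construct one market, made of $2m$ independent copies of a sector of three assets, and one portfolio in each sector. Every $m\times m$ correlation matrix is then matched within $\e$, in some equilibrium, by the returns of the first $m$ portfolios on all time windows of length at least $\e$ (Theorem \ref{th-any}). The impact may be arbitrarily small and the terminal penalties arbitrarily large. In that regime the game is monotone, and has at most one equilibrium under any exogenous information. The multiplicity is therefore caused by learning from prices.

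The symmetry between the sectors is not needed for correlation to appear. On an open set of four-asset markets, again with any prescribed impact, an asset that is independent of the three others becomes correlated with them (Theorem \ref{th-four}). With a large impact and one small terminal penalty, the same happens to just two independent assets, although each of them alone has a unique linear equilibrium (Theorem \ref{th-two}). All our examples have zero or small risk aversion, and the three-asset sectors contain a portfolio with very little fundamental risk. They show what the model allows; we make no claim about calibrated markets.

Several earlier works treat incomplete information. Latent factors and partially observed states are considered in \cite{CJ,FC}. Bertucci \cite{B} studies MFGs with an unknown initial distribution and cites trade crowding as a motivation. He proves existence when players learn nothing, and partial uniqueness results when they observe the payments. Closest to our model, Chen, Choi, Larsen and Seppi \cite{CCLS} construct equilibria in which traders filter aggregate trading targets from a market-clearing price, and Armilio, Campi and \c{C}etin \cite{ACC} construct a mean field Kyle--Back equilibrium. Both papers concern one asset. The device of writing a private estimate in terms of the public one and of a private signal is standard in this literature \cite{FV,BCW}.

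Multiplicity also has precedents in economics. Private information on supply \cite{GY} and short horizons \cite{CV} can produce equilibria with different price informativeness, and markets for information can produce comovement \cite{V}. In stationary overlapping generations economies, self-fulfilling beliefs about future price risk produce many equilibria, and can correlate the prices of independent securities \cite{S,W}. Our use of orthogonal projections in Theorem \ref{th-any} is akin to the choice of a matrix square root in those models. Here, however, the horizon is finite, traders stay until the end, and risk aversion is not needed. To our knowledge, neither self-fulfilling correlation nor an indeterminacy theorem of this kind was known for liquidation games.

Section \ref{sec-game} formulates the game and proves the existence and uniqueness theorems. Section \ref{sec-corr} computes the perceived covariance and proves the three theorems on self-fulfilling correlations. The proofs use the Kalman--Bucy filter \cite{LS} and the basic properties of the Brouwer degree \cite{D}.

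\section{Optimal Portfolio Trading Within An Unobserved Crowd}\label{sec-game}

\subsection{The Game And Its Information Structure}

A continuum of traders deals in $d$ assets during $[0,T]$. Let $\theta\sim\mathcal N(0,P_0)$ and $\zeta\sim\mathcal N(0,I)$ take values in $\R^n$, and let $W$ be a $d$-dimensional Brownian motion with covariance $\Sigma$. These three objects are independent, and $P_0,\Sigma$ are positive definite. The inventory of the representative trader satisfies
$$
q_0=B_0\xi,\qquad \xi:=\theta+\zeta,\qquad \dd q_t=v_t\dd t .
$$
Here $B_0$ is an injective $d\times n$ matrix whose columns are the baskets being traded. The shock $\theta$ is common to the crowd and $\zeta$ is individual, so the imbalance of the day is $E_0=B_0\theta$.

The average trading speed $\mu$ is a square integrable process, progressively measurable for the filtration generated by $\theta$ and $W$. Prices start from a deterministic value and follow
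$$
\dd S_t=A\mu_t\dd t+\dd W_t .
$$
Let $(\F^S_t)$ be the augmented filtration of $S$. The trader observes $\F_t:=\sigma(q_0)\vee\F_t^S$, and may use any square integrable $(\F_t)$-progressive speed $v$. She maximizes
$$
\E\Big[-\int_0^T\big(v_t\cdot S_t+\tfrac12|v_t|^2+\tfrac12q_t\cdot Rq_t\big)\dd t+q_T\cdot S_T-\tfrac12q_T\cdot Gq_T\Big],
$$
where $R:=\gamma\Sigma$ and $\gamma\ge0$ is the risk aversion. After integration by parts, this reward equals
\begin{equation}\label{reward}
\E\Big[\int_0^T\big(q_t\cdot A\mu_t-\tfrac12|v_t|^2-\tfrac12q_t\cdot Rq_t\big)\dd t-\tfrac12q_T\cdot Gq_T\Big].
\end{equation}
This is the quadratic reward of \cite{LM}, with the unit of each asset chosen so that the execution cost is $\frac12|v|^2$. The permanent impact $A$ and the terminal penalty $G$ are symmetric positive definite. They are diagonal in \cite{LM} and in all our constructions. We call $(T,A,\Sigma,G,\gamma,B_0,P_0)$ a \emph{market}.

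A pair $(v,\mu)$ is an \emph{equilibrium} if $v$ is optimal given $\mu$ and $\mu_t=\E[v_t\mid\theta,W]$. It is \emph{linear} if
\begin{equation}\label{linear}
v_t=b(t)\xi+p_t,\qquad p_t=p^0(t)+\int_0^t\ell(t,s)\dd S_s,
\end{equation}
with $b,p^0,\ell$ deterministic, bounded and measurable. Optimality is always required against all admissible speeds, linear or not. Equilibria that agree almost everywhere are identified.

When $\theta$ is public, the average inventory solves $\ddot E+A\dot E-RE=0$ with $\dot E_T=-GE_T$, see \cite[Section 2.3]{LM}. Our standing assumption is that the associated Riccati equation
\begin{equation}\label{riccati}
\dot\Pi=\Pi^2-A\Pi-R,\qquad \Pi(T)=G,
\end{equation}
\emph{has a solution on $[0,T]$}. The full information equilibrium is then $E_t=\Phi(t)E_0$, where $\dot\Phi=-\Pi\Phi$ and $\Phi(0)=I$.

This assumption is open in the parameters. It holds if $A,G,R$ are diagonal, since each $\Pi_{ii}$ then stays between $G_{ii}$ and the positive root of $x^2-A_{ii}x-R_{ii}$. It also holds if $2G\ge A$. Indeed, let $\ddot X+A\dot X-RX=0$ with $X(T)=I$ and $\dot X(T)=-G$. If $X(t)x=0$, testing the equation of $E=Xx$ against $E$ gives
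$$
\int_t^T\big(|\dot E|^2+E\cdot RE\big)\dd s+x\cdot(G-\tfrac12A)x=0 .
$$
Hence $x=0$, and $\Pi=-\dot XX^{-1}$ solves \eqref{riccati}.

\begin{remark}\label{rem-mono}
The condition $2G\ge A$ makes the game monotone. Suppose that traders maximize \eqref{reward} under a filtration which does not depend on $\mu$. Let $\delta v$ be the difference of two equilibria, and set $\delta E=\E[\delta q\mid\theta,W]$. Testing both optimality conditions against $\delta v$ gives
$$
\E\Big[\int_0^T\big(|\delta v|^2+\delta q\cdot R\,\delta q\big)\dd t+\delta q_T\cdot G\,\delta q_T\Big]=\tfrac12\E[\delta E_T\cdot A\,\delta E_T],
$$
so $\delta v=0$ by Jensen's inequality. When traders learn from prices, two equilibria have different filtrations and $\delta v$ need not be an admissible variation.
\end{remark}

\subsection{Linear Equilibria}

Define the signal-to-noise matrix $\Lambda:=A\Sigma^{-1}A$ and set $K_0:=P_0(I+P_0)^{-1}$, so that $0<K_0<I$. The game reduces to the following system for two $d\times n$ matrices $B,F$ and a symmetric $n\times n$ matrix $K$:
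\begin{equation}\label{system}
\left\{
\begin{aligned}
\dot B&=-\Pi B+F(I-K), & B(0)&=B_0,\\
\dot F&=(\Pi-A)F+A\dot B, & F(T)&=0,\\
\dot K&=-K\dot B^\top\Lambda\dot BK, & K(0)&=K_0.
\end{aligned}
\right.
\end{equation}
The matrix $B$ is the sensitivity of a trader's inventory to $\xi$, and $K$ is the weight of $\xi$ in her estimate of $\theta$.

\begin{proposition}\label{prop-char}
Linear equilibria are in one-to-one correspondence with the solutions of \eqref{system}, through $b=\dot B$. In such an equilibrium, $\theta$ is Gaussian given $\F_t^S$, with covariance $P=K(I-K)^{-1}$. If $\hat\theta_t$ is its conditional mean and $E_t:=\E[q_t\mid\theta,W]$, then
\begin{equation}\label{speed}
v=-\Pi q+F(I-K)(\xi-\hat\theta),\qquad \mu=-\Pi E+F(I-K)(\theta-\hat\theta).
\end{equation}
\end{proposition}

\begin{proof}
Let the crowd use \eqref{linear}, so that $\mu=b\theta+p=v-b\zeta$. Set $B=B_0+\int_0^\cdot b$ and
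$$
Z_t:=S_t-S_0-A\int_0^tp_s\dd s=A\int_0^tb(s)\theta\dd s+W_t .
$$
Substituting $\dd S=\dd Z+Ap\dd t$ in \eqref{linear} gives a linear Volterra equation for $p$ with a bounded kernel. Its resolvent expresses $p$ as a functional of the same form of $Z$. In the same way, such a functional of $Z$ is one of $S$. Thus $S$ and $Z$ generate the same filtration. By the Kalman--Bucy theorem, the conditional law of $\theta$ is $\mathcal N(\hat\theta_t,P(t))$, where
\begin{equation}\label{filter}
P(t)^{-1}=P_0^{-1}+\int_0^tb^\top\Lambda b\dd s,\qquad \hat\theta_t=P(t)\int_0^tb^\top A\Sigma^{-1}\dd Z .
\end{equation}
Set $K=(I+P^{-1})^{-1}$, which solves the third equation of \eqref{system}. Since $\zeta$ is independent of $(\theta,S)$, Gaussian conditioning gives
$$
\hat\zeta_t:=\E[\zeta\mid\F_t]=(I-K(t))(\xi-\hat\theta_t).
$$

The reward \eqref{reward} is strictly concave in $v$. So $v$ is optimal if and only if
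$$
v_t=\E\Big[-Gq_T+\int_t^T(A\mu_s-Rq_s)\dd s\ \Big|\ \F_t\Big]\quad\text{a.e.}
$$
As $\E[\mu_t\mid\F_t]=v_t-b\hat\zeta_t$, this means that a version of $v$ satisfies
\begin{equation}\label{foc}
\dd v=(Rq-Av+Ab\hat\zeta)\dd t+\dd M,\qquad v_T=-Gq_T,
\end{equation}
for a square integrable $(\F_t)$-martingale $M$. Define $F$ by $\dot F=(\Pi-A)F+Ab$ and $F(T)=0$, and put $e=v+\Pi q-F\hat\zeta$. By \eqref{riccati} and the martingale property of $\hat\zeta$, condition \eqref{foc} says exactly that $e-\int_0^\cdot(\Pi-A)e\dd s$ is a square integrable martingale and that $e_T=0$. An integrating factor shows that this is equivalent to $e=0$, which is the first identity in \eqref{speed}.

Now $q=B\xi+\int_0^\cdot p$, and $p,\hat\theta$ are independent of $\zeta$. Taking the covariance with $\zeta$, we see that $e=0$ is equivalent to
\begin{equation}\label{public}
b=-\Pi B+F(I-K),\qquad p_t=-\Pi\int_0^tp_s\dd s-F(I-K)\hat\theta_t .
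\end{equation}
The first relation completes \eqref{system}, and the second determines $p$. Conversely, given a solution of \eqref{system}, take $b=\dot B$ and define in turn $Z$, $\hat\theta$, $p$ and $S$ by the formulas above. The resulting strategy has the form \eqref{linear} and satisfies $e=0$, so it is an equilibrium. Conditioning on $(\theta,W)$ gives the second identity in \eqref{speed}.
\end{proof}

Thus a trader applies the full information feedback to her own inventory, and corrects it by her estimate of how much her order differs from that of the crowd. Differentiating the first equation of \eqref{system} and using \eqref{riccati}, we obtain two identities which hold whatever the value of $F(T)$:
\begin{equation}\label{second}
\ddot B=RB-A\dot BK-F\dot K,\qquad \dot B(T)+GB(T)=F(T)(I-K(T)).
\end{equation}

We solve \eqref{system} by shooting. Replace the condition $F(T)=0$ by $F(0)=f\in\R^{d\times n}$. Then
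\begin{equation}\label{Kinv}
K(t)^{-1}=K_0^{-1}+\int_0^t\dot B^\top\Lambda\dot B\dd s,
\end{equation}
so $0<K\le K_0$, and $(B,F)$ solves a linear equation with bounded coefficients. The solution therefore exists on $[0,T]$. It is analytic in $t$ and smooth in $f$ and in the parameters, even if $\Lambda$ is only semidefinite. Linear equilibria are the zeros of the \emph{shooting map}
$$
\Psi(f):=F(T).
$$

\begin{theorem}\label{th-exist}
Suppose that \eqref{riccati} has a solution on $[0,T]$. Then the zeros of $\Psi$ form a compact set, and $\Psi$ has degree $1$ on every large ball. In particular, a linear equilibrium exists.
\end{theorem}

\begin{proof}
For $\lambda\in[0,1]$, replace $I-K$ by $I-\lambda K$ in the first equation of \eqref{system}, and let $\Psi_\lambda$ be the resulting shooting map. Consider a zero of $\Psi_\lambda$. With $|\cdot|$ the Frobenius norm, the equation for $K$ and \eqref{Kinv} give
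\begin{align*}
\int_0^T|\Lambda^{1/2}\dot B(s)K(s)|^2\dd s&=\Tr(K_0-K(T))\le n,\\
\int_0^t|\Lambda^{1/2}\dot B(s)K(t)|^2\dd s&=\Tr\big(K(t)-K(t)K_0^{-1}K(t)\big)\le n .
\end{align*}
As $\Lambda$ is positive definite, the first line bounds $\dot BK$ in $L^2$. The second bounds $B(t)K(t)=B_0K(t)+\int_0^t\dot B(s)K(t)\dd s$ uniformly in $t$. Since $K\le K_0<I$, it follows that
$$
FK=(\dot BK+\Pi BK)(I-\lambda K)^{-1}
$$
is bounded in $L^2$ by a constant that depends only on the market.

Put $Y=F-\Pi B$. Using \eqref{riccati}, we find
$$
\dot B=Y-\lambda FK,\qquad \dot Y=RB+\lambda(\Pi-A)FK,
$$
with $B(0)=B_0$ and $Y(T)+GB(T)=0$. This is a fixed linear boundary value problem with a bounded source. Its homogeneous version has only the zero solution, as one sees by testing $\ddot B=RB$ against $B$. Hence $F(0)$ is bounded uniformly in $\lambda$, and $\Psi=\Psi_1$ has the same degree as $\Psi_0$ on large balls.

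The map $\Psi_0$ is affine. Its linear part sends $f$ to $\dot B(T)+GB(T)$, where $\ddot B=RB$, $B(0)=0$ and $\dot B(0)=f$. By the same test, this linear map is invertible for all semidefinite $G,R\ge0$. It is the identity when $G=R=0$, so its determinant is always positive.
\end{proof}

\subsection{The Case of A Single Asset}

\begin{theorem}\label{th-unique}
If $d=1$, every market has exactly one linear equilibrium, and $\Psi'>0$ at the corresponding zero.
\end{theorem}

\begin{proof}
Here $n=1$, equation \eqref{riccati} is solvable, and we may assume $B_0>0$. By Theorem \ref{th-exist}, it is enough to prove that $\Psi'>0$ at every zero, since a smooth function on $\R$ with this property has at most one zero.

Let $(B,F,K)$ solve \eqref{system}. We claim that $\dot B<0$ and $F\ge0$. Given $K$, the equations for $(B,F)$ are linear, so $B(T)\ne0$. Change the sign of $(B,F)$, if necessary, so that $B(T)>0$. Then $\dot B(T)=-GB(T)<0$. On any interval $(t_0,T]$ where $\dot B<0$, we have $B>0$, and $F\ge0$ by its equation. Thus $\ddot B\ge0$ by \eqref{second}, and $\dot B\le\dot B(T)$ on that interval. It follows that $\dot B<0$ on $[0,T]$. In particular $B(0)>0$, so no change of sign was made.

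Let $b,\phi,j$ be the derivatives of $B,F,1/K$ with respect to $f$. Then $b(0)=j(0)=0$, $\phi(0)=1$, $\dot b(0)=1-K_0>0$, and
\begin{gather*}
\dot\phi=(\Pi-A)\phi+A\dot b,\qquad \tfrac{\rm d}{{\rm d}t}j=2\Lambda\dot B\dot b,\\
\ddot b=Rb-AK\dot b+A\dot BK^2j-\phi\dot K+F\,\tfrac{\rm d}{{\rm d}t}(K^2j).
\end{gather*}
Suppose that $\dot b$ has a first zero $t_1\in(0,T]$. At $t_1$ we have $b>0$, $\phi>0$, $j<0$ and $\frac{\rm d}{{\rm d}t}(K^2j)=2K\dot Kj\ge0$. Therefore $\ddot b(t_1)>0$, which is impossible because $\dot b>0$ before $t_1$. So $\dot b>0$ on $[0,T]$, and $\Psi'=\phi(T)>0$.
\end{proof}

\section{The Indeterminacy of Perceived Correlations}\label{sec-corr}

\subsection{The Perceived Covariance Matrix}

Suppose that days are independent and that the same linear equilibrium is played on each of them. By the law of large numbers, the naive estimator of \cite{LM} on the window $[s,t]$ converges to the covariance matrix $C(s,t)$ of $S_t-S_s$. Flows now react to past price noise, so the formula of \cite{LM} has to be replaced by the following one.

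\begin{proposition}\label{prop-cov}
In a linear equilibrium, set $H:=\Phi^{-1}BP\dot B^\top A\Sigma^{-1}$ and
$$
N_{s,t}(u):={\bf 1}_{\{u>s\}}I+A\big(\Phi(t)-\Phi(s\vee u)\big)H(u).
$$
Then
\begin{equation}\label{cov}
C(s,t)=\int_0^tN_{s,t}(u)\,\Sigma\, N_{s,t}(u)^\top\dd u .
\end{equation}
The function $C$ is analytic on $\{0\le s\le t\le T\}$, and
\begin{equation}\label{mixed}
-\partial_s\partial_tC(0,t)=A\dot\Phi(t)\Theta+\big(A\dot\Phi(t)\Theta\big)^\top,\qquad \Theta:=B_0P_0\dot B(0)^\top A .
\end{equation}
\end{proposition}

\begin{proof}
The innovation $\widehat W=Z-\int_0^\cdot A\dot B\hat\theta\dd s$ is a Brownian motion with covariance $\Sigma$, and $\dd\hat\theta=P\dot B^\top A\Sigma^{-1}\dd\widehat W$. Let $\widehat E=B\hat\theta+\int_0^\cdot p$. By \eqref{public},
$$
\dd\widehat E=-\Pi\widehat E\dd t+B\dd\hat\theta,\qquad \dd S=-A\Pi\widehat E\dd t+\dd\widehat W .
$$
So $\dd S=h\dd t+\dd\widehat W$ with $h_t=A\dot\Phi(t)\int_0^tH\dd\widehat W$. Integrating gives $S_t-S_s=\int_0^tN_{s,t}\dd\widehat W$. This proves \eqref{cov} and the analyticity. The same decomposition shows that $-\partial_s\partial_tC(s,t)$ is the sum of $\E[h_th_s^\top]+A\dot\Phi(t)H(s)\Sigma$ and its transpose. Since $h_0=0$, we obtain \eqref{mixed}.
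\end{proof}

The \emph{product} of several markets with the same $T$ and $\gamma$ is the market whose matrices $A,\Sigma,G,B_0,P_0$ are block diagonal, with the given blocks. Its factors have independent fundamentals and independent orders, there is no cross impact, and the reward is a sum over the factors. Under full information, the prices of distinct factors are independent.

\subsection{Every Correlation Matrix Is Nearly An Equilibrium Outcome}\label{sec-any}

\begin{theorem}\label{th-any}
Let $m\ge2$, $T>\e>0$ and $a>0$, and let $g_1,g_2,g_3>0$ be distinct. There exist a portfolio $w\in\R^3$ and a three-asset market $\mathcal M$, with horizon $T$ and
$$
n=1,\qquad A=aI,\qquad G=\diag(g_1,g_2,g_3),\qquad\gamma=0,
$$
such that the following holds. Let $S^1,\dots,S^{2m}$ be the price vectors of the factors in the product of $2m$ copies of $\mathcal M$. For every $m\times m$ correlation matrix $\rho$, this product has a linear equilibrium in which
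$$
\Big|{\rm Corr}\big(w\cdot(S^i_t-S^i_s),\,w\cdot(S^j_t-S^j_s)\big)-\rho_{ij}\Big|<\e
$$
for all $1\le i,j\le m$ and all windows with $t-s\ge\e$. The conclusion remains true if $\mathcal M$ is replaced by any sufficiently close market, in particular for small $\gamma>0$.
\end{theorem}

We shall build a sector with two equilibria. In one, the price of the portfolio $w$ reveals $\theta$ almost at once. In the other, the flows cancel along $w$ and almost nothing is revealed.

Take $A,G$ as above, $R=0$ and $B_0=(1,1,1)^\top$. First freeze $K$ at a constant $\kappa\in[0,1)$ in the first two equations of \eqref{system}. By \eqref{second}, the problem becomes $\ddot B+a\kappa\dot B=0$ with $\dot B(T)=-GB(T)$. Its solution $(B^\kappa,F^\kappa)$ is given by
$$
\dot B^\kappa(t)=-\beta(\kappa)e^{-a\kappa t},\qquad \beta_i(\kappa):=\frac{e^{a\kappa T}}{g_i^{-1}+T_\kappa},\qquad T_\kappa:=\int_0^Te^{a\kappa s}\dd s .
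$$
For $\kappa=1$ the same formula gives the full information curve $B^1=\Phi B_0$, so that $\Pi(0)B_0=\beta(1)$. For $\kappa<1$ the frozen shooting map is affine. Its linear part and its zero are
$$
D_\kappa:=e^{-a\kappa T}\diag(1+g_iT_\kappa),\qquad f^\kappa:=\frac{\beta(1)-\beta(\kappa)}{1-\kappa}.
$$

Fix $k\in(0,1)$. Up to positive factors, $\beta(0),\beta(k),\beta(1)$ are the columns of a Cauchy matrix with distinct nodes, so they are linearly independent. We can therefore choose $w$ such that
\begin{equation}\label{w}
w\cdot\beta(0)=w\cdot\beta(1)=1
\end{equation}
and such that $w\cdot\beta(k)$ has any prescribed value. For $c>0$ and $\delta\ge0$, put
\begin{equation}\label{Lambda}
\Lambda=c\,ww^\top+\delta I .
\end{equation}
When $\delta>0$, this corresponds to the market with $\Sigma=a^2\Lambda^{-1}$, for which $w\cdot\Sigma w\le a^2/c$.

\begin{proposition}\label{prop-reveal}
Assume \eqref{w} and \eqref{Lambda}. There is a closed ball $U$ centered at $f^0$, independent of $K_0,c,\delta$, on which $\Psi$ has degree $1$ for all large $c$ and all $\delta\ge0$. As $c\to\infty$, the solutions of \eqref{system} with $F(0)\in U$ satisfy $(B,F)\to(B^0,F^0)$ uniformly on $[0,T]$, and $K\to0$ locally uniformly on $(0,T]$. The convergence is uniform over these solutions and over $\delta$.
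\end{proposition}

\begin{proof}
We have $w\cdot\dot B=-w\cdot\Pi B+(1-K)\,w\cdot F$. At $t=0$ and $f=f^0$, condition \eqref{w} gives $w\cdot\Pi B=1$ and $w\cdot F=0$. For bounded $f$, the functions $B,F$ are Lipschitz in time with a constant independent of $K$. Hence there are $U$ and $t_0>0$ such that $|w\cdot\dot B|\ge\frac12$ on $[0,t_0]$ for all $f\in U$. By \eqref{Kinv},
$$
K(t)\le\frac{4}{c\,\min(t,t_0)} .
$$
So $K\to0$ in $L^1$. By Gr\"onwall's Lemma, $(B,F)$ converges, uniformly in $f\in U$, to the solution of the initial value problem frozen at $\kappa=0$. The shooting map of that problem is $D_0(f-f^0)$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-any}]
Choose $w$ satisfying \eqref{w} and $w\cdot\beta(k)=0$, and take $K_0=k$.

\emph{The revealing equilibrium.} For large $c$ and $\delta>0$, let $(B^{\rm r},F^{\rm r},K^{\rm r})$ be any of the solutions given by Proposition \ref{prop-reveal}. As $c\to\infty$, $\E|\theta-\hat\theta_t|^2=P(t)$ tends boundedly to $0$ for $t>0$. By \eqref{speed}, $E_t\to B^1(t)\theta$ in $L^2$, uniformly in $t$. Now
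$$
w\cdot(S_t-S_s)=a\,w\cdot(E_t-E_s)+w\cdot(W_t-W_s),
$$
and the last term has variance at most $a^2T/c$. So the variance $V^{\rm r}(s,t)$ of this return satisfies
$$
V^{\rm r}(s,t)\longrightarrow P_0\,(e^{-as}-e^{-at})^2,
$$
uniformly in $s,t$ and $\delta$.

\emph{The concealing equilibrium.} Since $w\cdot\dot B^k\equiv0$, the triple $(B^k,F^k,k)$ solves \eqref{system} when $\delta=0$, for every $c$. The equation for $K$ is then quadratic in $w\cdot\dot B$, so the derivative of $K$ with respect to $f$ vanishes at $f^k$. Hence $D\Psi(f^k)=D_k$ is invertible. For fixed $c$ and small $\delta>0$, the implicit function theorem gives a nearby solution $(B^{\rm c},F^{\rm c},K^{\rm c})$. As $\delta\to0$, we have $\E|\hat\theta_t|^2=P_0-P(t)\to0$. By \eqref{public}, $p$ and then $w\cdot\mu=w\cdot\dot B^{\rm c}\theta+w\cdot p$ tend to $0$ in $L^2$, uniformly in $t$. The corresponding variance therefore satisfies
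$$
\limsup_{\delta\to0}\ \sup_{s,t}V^{\rm c}(s,t)\le a^2T/c .
$$

Taking $c$ large and then $\delta>0$ small, we obtain a market $\mathcal M$ in which
\begin{equation}\label{ratio}
m\,V^{\rm c}(s,t)<\e\,V^{\rm r}(s,t)\qquad\text{whenever }t-s\ge\e .
\end{equation}
Under a small perturbation of $\mathcal M$, the concealing zero persists by the implicit function theorem, and a revealing zero persists because the degree on $U$ is $1$. Inequality \eqref{ratio} persists by \eqref{cov} and compactness.

\emph{Mixing the two.} The matrices of the product market are $I_{2m}\otimes A$, $I_{2m}\otimes\Sigma$, and so on. Let $Q$ be any orthogonal projection of $\R^{2m}$, and $Q^\perp=I-Q$. Since $QQ^\perp=0$, the matrices
\begin{gather*}
B=Q\otimes B^{\rm r}+Q^\perp\otimes B^{\rm c},\qquad F=Q\otimes F^{\rm r}+Q^\perp\otimes F^{\rm c},\\
K=K^{\rm r}Q+K^{\rm c}Q^\perp
\end{gather*}
solve \eqref{system} for the product. By \eqref{cov}, $C=Q\otimes C^{\rm r}+Q^\perp\otimes C^{\rm c}$. So the returns $w\cdot(S^i_t-S^i_s)$ have covariance matrix $V^{\rm c}I+(V^{\rm r}-V^{\rm c})Q$.

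Given $\rho$, the matrix $X=\rho/m$ satisfies $0\le X\le I$. Hence
$$
Q=\begin{pmatrix}X&(X-X^2)^{1/2}\\ (X-X^2)^{1/2}&I-X\end{pmatrix}
$$
is an orthogonal projection. For this choice and distinct $i,j\le m$, the correlation equals
$$
\rho_{ij}\,\frac{V^{\rm r}-V^{\rm c}}{V^{\rm r}+(m-1)V^{\rm c}} .
$$
It differs from $\rho_{ij}$ by at most $mV^{\rm c}/V^{\rm r}$, and \eqref{ratio} concludes the proof.
\end{proof}

\begin{remark}
The range of $Q$ consists of the combinations of imbalances that the crowd expects prices to reveal, and every such expectation is confirmed. One may take $a$ as small and the $g_i$ as large as one wishes. Thus neither the small impact condition of \cite{LM}, nor the monotonicity of Remark \ref{rem-mono}, nor a short horizon restores uniqueness without a further restriction on the market.
\end{remark}

\subsection{Correlation Without Identical Sectors}

Theorem \ref{th-any} uses identical factors. We now show that self-fulfilling correlation also occurs on open sets of product markets.

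Consider a product of two markets, the second of which consists of the single asset $d$. Write $\R^{d\times n}=\X_0\oplus\X_1$, where $\X_0$ contains the block diagonal matrices and $\X_1$ those whose diagonal blocks vanish. Zeros of $\Psi$ in $\X_0$ are pairs of equilibria of the two factors. We call them \emph{decoupled}. We say that the product is \emph{spontaneously correlated} if it also has two linear equilibria in which, for some $i<d$ and almost every window $[s,t]$, the covariances $C_{id}(s,t)$ are nonzero and opposite.

Changing the signs of asset $d$ and of its order preserves \eqref{system}. Hence $\Psi$ commutes with the involution equal to $I$ on $\X_0$ and to $-I$ on $\X_1$. At a point of $\X_0$, the differential $D\Psi$ thus preserves both subspaces. We call the determinant of its restriction to $\X_1$ the \emph{transverse determinant}.

\begin{proposition}\label{prop-break}
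Suppose that:
\begin{itemize}
\item[(i)] the transverse determinant is negative at every decoupled zero;
\item[(ii)] the function $\dot\Phi_{dd}$ is not a linear combination of the functions $\dot\Phi_{ij}$ with $i,j<d$.
\end{itemize}
Then the product is spontaneously correlated. Condition {\rm(ii)} holds for all products close to one with $\gamma=0$ and $A=\diag(a,\dots,a,a_d)$, $a_d\ne a$.
\end{proposition}

\begin{proof}
By Theorem \ref{th-exist}, applied to the product and to each factor, both $\Psi$ and $\Psi|_{\X_0}$ have degree $1$. Suppose that all zeros of $\Psi$ lie in $\X_0$. By (i) and compactness, they have a neighborhood $U_0\times U_1$ such that the transverse determinant is negative on $U_0$, and such that the $\X_1$-component of $\Psi$ vanishes there only on $U_0\times\{0\}$. Take a small regular value $y\in\X_0$ of $\Psi|_{\X_0}$. Its preimages in $U_0\times U_1$ lie in $\X_0$, and at each of them the Jacobians of $\Psi$ and of $\Psi|_{\X_0}$ have opposite signs. So $\Psi$ has degree $-1$, a contradiction.

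Hence there is a zero $f\notin\X_0$. For this zero, $\dot B(0)=-\Pi(0)B_0+f(I-K_0)$ is not block diagonal. Since $B_0$ is injective, the matrix $\Theta$ of \eqref{mixed} is not block diagonal either. If $C_{id}\equiv0$ for all $i<d$, then \eqref{mixed} gives
$$
\sum_{j<d}(A\dot\Phi)_{ij}(t)\,\Theta_{jd}+A_{dd}\dot\Phi_{dd}(t)\,\Theta_{di}=0\qquad\text{for all }t\text{ and }i<d .
$$
By (ii), all the $\Theta_{di}$ vanish. So do the $\Theta_{jd}$, because $\dot\Phi(T)=-G\Phi(T)$ is invertible. This is a contradiction. Thus some $C_{id}$ is a nonzero analytic function, and it is nonzero almost everywhere. The involution gives a second equilibrium with the opposite $C_{id}$.

For the last claim, recall that $\ddot\Phi+A\dot\Phi-R\Phi=0$. Near the given market, the entries of the first block of $\dot\Phi$ are exponential polynomials with exponents close to $0$ or to $-a$. On the other hand, $\dot\Phi_{dd}$ has a nonzero coefficient on an exponential with exponent close to $-a_d$.
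\end{proof}

\begin{theorem}\label{th-four}
Let $T,a,a_4,g_1,\dots,g_4$ be positive, with $a_4\ne a$ and $g_1,g_2,g_3$ distinct. There is a product of a three-asset market and a single-asset market, with horizon $T$ and
$$
A=\diag(a,a,a,a_4),\qquad G=\diag(g_1,\dots,g_4),\qquad\gamma=0,
$$
such that all sufficiently close products are spontaneously correlated.
\end{theorem}

\begin{proof}
For the first factor, take the sector of Section \ref{sec-any}, now with \eqref{w} and $w\cdot\beta(k)=-1$, and with $K_0=k_0$ small. For the second, take $B_0=1$, $K_0=k$ and $\Lambda=\delta$. Below, $B,F,K,\Pi,G$ refer to the first factor.

Since $0<K\le k_0$, the linear problem for $(B,F)$ is an $O(k_0)$ perturbation of the invertible problem frozen at $\kappa=0$, whatever $\Lambda$ is. Fix $k_0$ so small that all zeros of the first factor lie in the interior of the ball $U$ of Proposition \ref{prop-reveal}. This remains true for nearby parameters. The second factor has a unique zero, which is regular. This follows from Theorem \ref{th-unique} if $\delta>0$, and from the frozen problem if $\delta=0$. By compactness and Proposition \ref{prop-break}, it is now enough to verify (i) for $\delta=0$ and one large $c$.

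Let $b,\phi\in\R^3$ be the variations of the upper right blocks of the first two unknowns of \eqref{system}. Let $-z$ be the variation of the off-diagonal entry of the third. By \eqref{Kinv}, with $u:=w\cdot\dot B$, they satisfy $b(0)=0$ and
\begin{equation}\label{lin4}
\begin{gathered}
\dot b=-\Pi b+(1-k)\phi+Fz,\qquad \dot\phi=(\Pi-a)\phi+a\dot b,\\
z(t)=\frac{k\int_0^tu\,(w\cdot\dot b)\dd s}{(ck_0)^{-1}+\int_0^tu^2\dd s}.
\end{gathered}
\end{equation}
The variations in the fourth row do not enter \eqref{lin4}, so the transverse differential is block triangular. The diagonal entry for that row tends to $1+g_4T>0$ as $c\to\infty$, since $K\to0$ in $L^1$. It remains to study the map $\phi(0)\mapsto\phi(T)$.

Let $c\to\infty$; all estimates are uniform over the decoupled zeros. By Proposition \ref{prop-reveal} and $w\cdot f^0=0$, we have $|w\cdot F(t)|\le c_1t+o(1)$. Consequently $u=w\cdot(F-\Pi B)-K\,w\cdot F$ tends to $-1$ uniformly. For large $c$, this gives $|z(t)|\le\frac2t\int_0^t|w\cdot\dot b|\dd s$, and \eqref{lin4} yields
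$$
|z(t)|\le c_2|\phi(0)|+c_2\int_0^t|z|\dd s+o(1)\sup_{[0,t]}|z| ,
$$
with $c_1,c_2$ independent of $c$. By Gr\"onwall's Lemma, $z,\dot b,\dot\phi$ are bounded. Every limit point of $(b,\phi)$ solves the first line of \eqref{lin4} with $F=F^0$ and with the bounded function $z(t)=-k\,w\cdot b(t)/t$. The same inequality shows that this limit problem has at most one solution with bounded $z$.

We claim that its solution has the constant value $z=-k(1-k)\,w\cdot\phi(0)$. Indeed, for constant $z$ the first line of \eqref{lin4} gives, as in \eqref{second},
$$
\ddot b=-ak\dot b-a\beta(0)z,\qquad \dot b(0)=(1-k)\phi(0)+f^0z .
$$
Thus $w\cdot\dot b\equiv-z/k$, as required. The function $\frac zk(B^0-B^k)$ solves the same second order equation, vanishes at $0$, and satisfies the terminal condition $\dot b(T)+Gb(T)=0$. Subtracting it from $b$, and using $(1-k)\phi(T)=\dot b(T)+Gb(T)$, we find
$$
\phi(T)=D_k\Big[I+\big(\beta(k)-\beta(0)-kf^0\big)w^\top\Big]\phi(0).
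$$
By \eqref{w}, the bracket has determinant $w\cdot\beta(k)=-1$. So (i) holds for large $c$.
\end{proof}

\subsection{Two Independent Assets}

We finish with the smallest possible portfolio. By Theorem \ref{th-unique}, it has exactly one decoupled equilibrium.

\begin{theorem}\label{th-two}
For every $T>0$ there is a product of two single-asset markets, with horizon $T$ and $\gamma=0$, such that all sufficiently close products are spontaneously correlated. In particular, they have at least three linear equilibria.
\end{theorem}

\begin{proof}
By Theorem \ref{th-unique}, the decoupled zero depends continuously on the market. By Proposition \ref{prop-break}, it is enough to find one product with $\gamma=0$ and distinct impacts whose transverse determinant is negative. We take $B_0=I$. By \eqref{second}, the sign of this determinant can be computed from the map $\dot B(0)\mapsto\dot B(T)+GB(T)$ instead of $\Psi$.

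\emph{Step 1: a limit system.} For positive $L,a,c$, set
$$
\bar A=\diag(L,a),\qquad\bar\Lambda=\diag(1/L,c),\qquad\bar K_0=\diag(1,2).
$$
Consider the market with $A=M\bar A$, $\Lambda=M\bar\Lambda$, $K_0=\bar K_0/M$ and $G=\diag(g_1,g_2)$, where $M$ is large. Solving \eqref{riccati} gives
$$
\frac{\Pi_{ii}(t)}M=\frac{\bar A_{ii}}{1+(M\bar A_{ii}/g_i-1)\,e^{-M\bar A_{ii}(T-t)}} .
$$
So $\Pi/M\to\bar A$ boundedly and in $L^1(0,T)$, locally uniformly in $g_i>0$. Write \eqref{second} with $F=(\dot B+\Pi B)(I-K)^{-1}$, as an ODE for $(B,\dot B,MK)$. Its vector field converges in $L^1(0,T;C^1_{\rm loc})$. Renaming $MK$ as $K$, the limit is
\begin{equation}\label{limit}
\tfrac{\rm d}{{\rm d}t}\big(\dot B+\bar ABK\big)=0,\qquad \dot K=-K\dot B^\top\bar\Lambda\dot BK,
\end{equation}
with $B(0)=I$ and $K(0)=\bar K_0$. Solutions converge, together with their derivatives with respect to $\dot B(0)$.

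Suppose that \eqref{limit} has a diagonal solution, with entries $B_i,K_i$, such that $g_i^*:=-\dot B_i(T)/B_i(T)>0$. Suppose also that its transverse determinant, computed with $G=\diag(g_1^*,g_2^*)$, is negative. Keep its initial slope in the system with finite $M$. The ratio $-\dot B_i(T)/B_i(T)$ is then a continuous function of $g_i$, which tends to $g_i^*$ uniformly on $[g_i^*/2,2g_i^*]$. So it has a fixed point, which tends to $g_i^*$. For these penalties and large $M$, we have a decoupled zero with a negative transverse determinant. It remains to find such a solution of \eqref{limit}, with $L\neq a$.

\emph{Step 2: a diagonal solution.} For the second asset, take
$$
\dot B_2=-aK_2B_2,\qquad \tfrac{\rm d}{{\rm d}t}(1/K_2)=c\dot B_2^2,
$$
so that $g_2^*=aK_2(T)>0$. For the first, take $B_1(t)=x(Lt)$ and $K_1(t)=y(Lt)$, where
$$
x'=-\omega,\qquad (1/y)'=\omega^2,\qquad \omega:=xy-\tfrac12,\qquad x(0)=y(0)=1 .
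$$
Then $\omega'=-y\omega-xy^2\omega^2$. Hence $\omega>0$, the functions $x,y$ decrease and stay in $(\frac12,1]$, and $\omega'<0$. Both $\omega(s)$ and $|\omega'(s)|$ are at most $e^{-s/2}$, and $y$ tends to a limit $\kappa\in[\frac12,1)$. The penalty $g_1^*=L\omega(LT)/x(LT)$ is positive and tends to $0$ as $L\to\infty$.

Let $b_1,b_2,-h$ be the variations of $B_{12},B_{21},(K^{-1})_{12}$, for the initial slopes $\dot b_1(0)=L\eta_1$ and $\dot b_2(0)=\eta_2$. They vanish at $0$ and, with $\omega$ evaluated at $Lt$, they satisfy
\begin{equation}\label{lin2}
\begin{aligned}
\dot b_1&=LK_2Y,\qquad Y:=\eta_1/K_2-b_1-(\omega+\tfrac12)h,\\
\dot b_2&=\eta_2-aK_1(b_2+B_2K_2h),\\
\dot h&=\omega\dot b_1-c\dot B_2\dot b_2 .
\end{aligned}
\end{equation}
We need the sign of the determinant of $(\eta_1,\eta_2)\mapsto\big(\dot b_i(T)+g_i^*b_i(T)\big)_{i=1,2}$.

\emph{Step 3: the limit $L\to\infty$.} Fix $a,c,\eta_1,\eta_2$. Differentiating $Y$ gives
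\begin{equation}\label{Y}
\begin{gathered}
\dot Y=-LK_2\big(1+\omega(\omega+\tfrac12)\big)Y+r,\\
r:=c\eta_1\dot B_2^2+c(\omega+\tfrac12)\dot B_2\dot b_2-L\omega'h .
\end{gathered}
\end{equation}
In particular $\int_0^t|\dot b_1|\le|\eta_1|/2+\int_0^t|r|$. Together with \eqref{lin2}, this yields
$$
(|b_2|+|h|)(t)\le c_3+c_3\int_0^t\big(1+Le^{-Ls/2}\big)(|b_2|+|h|)\dd s,
$$
with $c_3$ independent of $L$. By Gr\"onwall's Lemma, $b_2$ and $h$, and then $b_1$ and $\dot b_2$, are bounded uniformly in $L$. Since $K_2\ge K_2(T)>0$, equation \eqref{Y} now gives $|\dot b_1(t)|\le c_4(1+Le^{-\nu Lt})$, for some $c_4,\nu>0$ independent of $L$.

In the fast time $s=Lt$, the pair $(b_1,h)$ converges in $C^1_{\rm loc}$ to $\eta_1(\tilde b,\tilde h)$, where
$$
\tilde b'=1-2\tilde b-(2\omega+1)\tilde h,\qquad \tilde h'=\omega\tilde b',\qquad \tilde b(0)=\tilde h(0)=0 .
$$
At a first zero of $\tilde b'$ we would have $\tilde b''=-2\omega'\tilde h>0$, which is impossible. So $\tilde b'>0$, and $\tilde h$ increases to a limit $\tau\in(0,1]$. Like $\kappa$, the number $\tau$ does not depend on $a$ or $c$.

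By dominated convergence, $\int_0^t\omega(Ls)\dot b_1(s)\dd s\to\tau\eta_1$, locally uniformly in $t>0$. Hence $(b_2,h)$ converges, boundedly and locally uniformly on $(0,T]$, to the solution of
\begin{equation}\label{slow}
\dot b_2=\eta_2-a\kappa(b_2+B_2K_2h),\qquad \dot h=-c\dot B_2\dot b_2,
\end{equation}
with $b_2(0)=0$ and $h(0)=\tau\eta_1$. The function $r$ then converges uniformly near $T$, and \eqref{Y} shows that $\dot b_1(T)$ has the same limit as $r(T)$. Recall that $g_1^*\to0$. After dividing the first output by $c|\dot B_2(T)|>0$, the limit of our linear map is
\begin{equation}\label{out}
(\eta_1,\eta_2)\longmapsto\Big(\eta_1|\dot B_2(T)|-\tfrac12\dot b_2(T),\ \ \dot b_2(T)+aK_2(T)b_2(T)\Big).
\end{equation}

\emph{Step 4: the sign.} The map \eqref{out} is continuous at $c=0$. There $K_2=2$, $B_2=e^{-2at}$ and $h=\tau\eta_1$. With $\chi:=2\kappa\tau/(2-\kappa)>0$, equation \eqref{slow} gives
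$$
b_2(t)=-\chi\eta_1\big(e^{-a\kappa t}-e^{-2at}\big)+\eta_2\,\frac{1-e^{-a\kappa t}}{a\kappa}.
$$
Writing $e_1=e^{-a\kappa T}$ and $e_2=e^{-2aT}$, the matrix of \eqref{out} is
$$
\begin{pmatrix}
a\big((2+\chi)e_2-\frac12\chi\kappa e_1\big)&-\frac12e_1\\[2pt]
-a\chi(2-\kappa)e_1&e_1+\frac2\kappa(1-e_1)
\end{pmatrix}.
$$
Since $\kappa<2$, the upper left entry is negative for large $a$. The off-diagonal entries are negative and the lower right entry is positive, so the determinant is negative. We conclude by choosing, in this order, $a$ large, $c>0$ small, $L>a$ large and $M$ large.
\end{proof}

\begin{remark}
The markets of Theorem \ref{th-two} have a large impact and a small penalty on the first asset. Unlike those of Theorems \ref{th-any} and \ref{th-four}, they are not constructed within the monotone regime. We do not know whether two independent assets can become correlated when $2G\ge A$, nor whether a single asset can have nonlinear equilibria.
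\end{remark}

\end{document}
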